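# The Limits of Compressed Learning: Optimal Universal Sparse Dimensionality Reduction with Arbitrary Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed learning replaces $k$-sparse vectors in $\mathbb R^n$ by a few linear measurements and then classifies the measurements linearly. We ask whether a nonlinear measurement map, even a discontinuous one with unlimited precision, could use fewer dimensions. Let $m_*=\min\{n,\gamma^{-2}k\log(2+n\gamma^2/k)\}$. We show that the least dimension in which one map keeps every data set of margin $\gamma\le 1/20$ linearly separable is $\Theta(m_*)$, whenever $k\ge C\log m_*$. Linear measurements attain this bound. Some condition on $k$ is necessary: as $n$ tends to infinity, the least dimension stops growing, at the value $\gamma^{-\Theta(k)}$. Hence, at a fixed margin, nonlinear maps overtake compressed sensing only when $n$ is doubly exponential in $k$. The main step is a lower bound on the sign-rank of gap Hamming distance over large alphabets.

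## 1 Introduction

A learner often has to choose a representation of its data before it knows which classification task it will face. For sparse data, compressed sensing [1, 2] supplies such a representation. Calderbank, Jafarpour and Schapire [3] proved that a matrix with the restricted isometry property approximately preserves the hinge loss of the best large-margin classifier, for all distributions on sparse vectors at once. They proposed compressed sensing as a universal dimensionality reduction for learning. For margin $\gamma$, their bound needs distortion of order $\gamma^2$, which a Gaussian matrix provides with $O(\gamma^{-4}k\log(en/k))$ rows.

In this paper we ask whether compressed sensing is the *best* reduction of this kind. A sensor may have to be linear, but a learner who holds a bag of words can apply any function to it. There is reason to expect that this freedom removes the factor $\log n$. For instance, whether two indices $i,j\in[n]$ are equal is decided by the sign of $\frac12-(i-j)^2$, which is an inner product in dimension three for every $n$.

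We show that the freedom is worth only a constant factor, unless the sparsity is logarithmically small compared with the number of measurements. We also determine, up to a constant in the exponent, the dimension at which nonlinear maps become independent of $n$.

Previously, Arriaga and Vempala [4] showed that random projections preserve large margins. The linear upper bound that we use follows directly from the width estimates of Kashin [5] and of Garnaev and Gluskin [6]. The matching lower bounds on widths concern linear maps, and so do the recent bounds of Garg, Kleinberg and Peng [7] on reading sparse features. Larsen and Nelson [8] allow nonlinear maps but require distances to be preserved. Bangachev, Bresler, Kogan and Polyanskiy [9] study embeddings that retain a large margin. Our lower bound assumes neither linearity nor any margin in the measurement domain.

The question is therefore one about *sign-rank* [10, 11]. The closest lower bounds are topological. Hatami, Hosseini and Meng [12] proved that large-margin halfspaces on the full sphere admit no dimensionality reduction. Frick, Hosseini and Vasileuski [13] determined the sign-rank of binary gap Hamming distance up to lower order terms. Applied to $k$ fixed coordinates, these results give a bound of order $k$. We know of no earlier lower bound for arbitrary maps that contains the factor $\log n$. In the other direction, Göös, Harms, Imbach and Sokolov [14] proved that $k$-Hamming distance has sign-rank $2^{O(k)}$, independently of the length of the strings. Our nonlinear upper bound follows their idea of linearizing polynomial tests for equality.

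The lower bound draws on several known ideas. We use Pisier's regular ellipsoids [15] and a change of coordinates in the spirit of Forster [11]. We also bound a polynomial at the origin by its values near $1$, as in the work of Borwein, Erdélyi and Kós [16] and in population recovery [17]. The scalar version of that step is a form of reverse hypercontractivity [18].

Section 2 fixes the notation and lists the results that we cite. Section 3 states the main theorem. Section 4 proves the key geometric lemma, and Section 5 derives the lower bound from it. Section 6 constructs the nonlinear map, and Section 7 concludes.

## 2 Notations

The *data domain* is
$$\mathcal X=\{x\in\mathbb R^n:\|x\|_0\le k,\ \|x\|_2\le1\}.$$
Throughout, $2\le k\le n$ and $0<\gamma\le1/20$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Definition 1 (Universal Map)** *A function $\phi:\mathcal X\to\mathbb R^d$ is $\gamma$-universal if the following holds. For every $w$ with $\|w\|_2\le1$, and every finite set $S\subset\mathcal X$ on which $|w^\top x|\ge\gamma$, some $z\in\mathbb R^d$ satisfies*
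$$\operatorname{sign}(w^\top x)\cdot z^\top\phi(x)>0\qquad\text{for all }x\in S.$$
*We write $D(n,k,\gamma)$ for the least $d$ for which such a function exists.*

Allowing an offset in the classifier $z$ changes this number by at most one.

We write $B$ for the Euclidean unit ball of $\mathbb R^d$. A *body* is a compact convex set, symmetric about the origin, with nonempty interior. Its polar is $K^\circ=\{v:|u^\top v|\le1\text{ for all }u\in K\}$. The covering number $N(K,L)$ is the least number of translates of $L$ that cover $K$. Hamming distance is denoted by $\operatorname{dist}$, and Shannon entropy by $\operatorname{Ent}$.

### 2.1 Separability and the Hinge Loss

A map that is not universal fails completely in terms of the hinge loss $\max\{0,1-yz^\top\phi(x)\}$, which is the criterion used in [3].

**Lemma 2.1** *If $\phi$ is not $\gamma$-universal, then there is a distribution on $\mathcal X\times\{-1,1\}$ under which some $w_0$ with $\|w_0\|_2\le1/\gamma$ has hinge loss $0$ in the data domain, while every $z$ has hinge loss at least $1$ in the measurement domain.*

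**Proof:** Take $w$ and $S$ violating Definition 1. Put $w_0=w/\gamma$ and $y=\operatorname{sign}(w^\top x)$. By the separation theorem, the origin is a convex combination of the vectors $y\phi(x)$, $x\in S$. Use its coefficients as the distribution. Then the hinge loss of $z$ is at least $1-z^\top\mathbf E[y\phi(x)]=1$. ■

### 2.2 Cited Results

Besides Helly's theorem, we use the following four results.

**Theorem 2.2 (Kashin, Garnaev and Gluskin [5, 6])** *For $1\le m\le n$ there is an $m\times n$ matrix $A$ such that every $w$ with $\|w\|_2\le1$ admits a $z$ with*
$$\|w-A^\top z\|_\infty\le C\sqrt{\log(en/m)/m}.$$

**Theorem 2.3 (Pisier [15])** *There is an absolute constant $C_0$ such that every body $K\subset\mathbb R^d$ has a centered ellipsoid $\mathcal E$ satisfying, for all $\tau\ge1$,*
$$\max\{N(K,\tau\mathcal E),\,N(\mathcal E,\tau K),\,N(K^\circ,\tau\mathcal E^\circ),\,N(\mathcal E^\circ,\tau K^\circ)\}\le e^{C_0d/\tau}.$$

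**Theorem 2.4 (Two Constants, see [19])** *Let $0<a<1$. If a polynomial $f$ satisfies $|f|\le1$ on the complex unit disc and $|f|\le\epsilon$ on $[1-a,1]$, then $|f(0)|\le\epsilon^{a/\pi}$.*

This form holds because, in the slit disc, the slit $[1-a,1]$ has harmonic measure $\frac2\pi\arcsin\frac a{2-a}\ge\frac a\pi$ at the origin.

**Theorem 2.5 (Assignment Duality, see [20])** *Let a finite bipartite graph have a perfect matching and real edge weights $g_{st}$. Then there are a perfect matching and real numbers $a_s,b_t$ such that $g_{st}\le a_s+b_t$ on every edge, with equality on the matching.*

## 3 Optimal Compressed Learning

Recall that
$$m_*=\min\Big\{n,\ \frac k{\gamma^2}\log\Big(2+\frac{n\gamma^2}k\Big)\Big\}.$$
Our main result is the following.

**Theorem 3.1 (Optimal Dimension)** *For all $2\le k\le n$ and $0<\gamma\le1/20$,*
$$c\,\min\big\{m_*^{\,1-42/k},\ \gamma^{-ck}\big\}\ \le\ D(n,k,\gamma)\ \le\ \min\big\{Cm_*,\ \gamma^{-16k}\big\}.$$
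*The bound $Cm_*$ is attained by a linear map.*

If $k\ge C\log m_*$ for a suitable $C$, then $m_*^{42/k}$ is bounded and $\gamma^{-ck}\ge m_*$. This gives the first statement below. The second follows by letting $n$ grow.

**Corollary 1** *If $k\ge C\log m_*$, then $D(n,k,\gamma)=\Theta(m_*)$. For all $k$ and $\gamma$,*
$$c\gamma^{-ck}\le\sup_nD(n,k,\gamma)\le\gamma^{-16k}.$$

For a fixed margin and large $k$, the first statement covers every $n\le\exp(e^{ck})$. In that range, consider any feature map with fewer than $cm_*$ coordinates. By Lemma 2.1, there is a perfectly separable task on which no SVM over these features has smaller hinge loss than the zero vector. This holds even when the map is designed with knowledge of the sparsity basis.

**Proof of the linear upper bound:** Let $m=\lceil C_1m_*\rceil$ for a large constant $C_1$. If $m\ge n$, use the identity map. Otherwise $m\ge k/\gamma^2$, so $\log(en/m)\le3\log(2+n\gamma^2/k)$. Theorem 2.2 then gives $\|w-A^\top z\|_\infty<\gamma/\sqrt k$. Since $\|x\|_1\le\sqrt k$ on $\mathcal X$, we get $|w^\top x-z^\top Ax|<\gamma$. ■

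The lower bound is proved in Sections 4 and 5. A universal map yields vectors $u_s,v_t$, indexed by strings, whose inner product is positive for nearby strings and negative for distant ones. If these inner products were bounded away from zero relative to the norms, a volume argument would finish the proof. They may be arbitrarily small, so we first have to find a scale at which to count. We rescale the vectors so that the positive inner products are at most $1$, with equality on a perfect matching. We then show that, in suitable coordinates, $O(d)$ bits describe a random vector to constant accuracy. Finally, two matched pairs that are far from each other cannot have the same description.

## 4 A Common Ellipsoid

In this section we construct the coordinates. We are given two families of bodies, and only bodies with nearby indices are known to pair boundedly. The lemma says that a single Euclidean structure nevertheless fits almost all of them.

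**Lemma 4.1** *Let $0<\delta\le1/10$. For $s,t\in[q]^p$, let $K_s,L_t\subset\mathbb R^d$ be bodies such that*
$$L_t\subseteq K_s^\circ\qquad\text{whenever }\operatorname{dist}(s,t)\le\delta p/2.$$
*Then there is an invertible matrix $T$ such that, for uniformly random $s$ and every $h>0$,*
$$\mathbf E\min\{\log N(TK_s,B),\,h\}\le\frac{Cd}\delta+Cdh\,e^{-c\delta^2p}.\tag{1}$$
*The same bound holds with $T^{-\top}L_s$ in place of $TK_s$.*

**Proof:** Call $s,t$ *close* if $\operatorname{dist}(s,t)\le\delta p/2$. Let $U_sB$ and $V_tB$ be the ellipsoids that Theorem 2.3 assigns to $K_s$ and $L_t$, where $U_s,V_t$ are symmetric and positive definite.

*Choice of coordinates.* On the invertible matrices $T$, consider the function
$$\mathbf E_s\log\det(I+TU_s^2T^\top)+\mathbf E_t\log\det(I+T^{-\top}V_t^2T^{-1}).$$
It tends to infinity when $\|T\|$ or $\|T^{-1}\|$ does, so it has a minimizer $T$. Apply $T$ to the bodies $K_s$ and their ellipsoids, and $T^{-\top}$ to the bodies $L_t$ and theirs. This preserves the hypothesis and the covering bounds of Theorem 2.3. Hence we may assume that the minimizer is $I$. Put
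$$P_s=U_s^2(I+U_s^2)^{-1},\qquad Q_t=V_t^2(I+V_t^2)^{-1}.$$
For symmetric $M$, the derivative along $T=e^{\theta M}$ at $\theta=0$ is $2\operatorname{tr}\big(M(\mathbf EP_s-\mathbf EQ_t)\big)$. It vanishes for every such $M$, so
$$\mathbf EP_s=\mathbf EQ_t.\tag{2}$$

*Close pairs.* If $s,t$ are close and $\tau\ge1$, then $L_t\subseteq K_s^\circ$ and $(U_sB)^\circ=U_s^{-1}B$ give
$$N(U_sV_tB,\tau^2B)\le N(V_tB,\tau L_t)\,N(K_s^\circ,\tau U_s^{-1}B)\le e^{2C_0d/\tau}.$$
Suppose that $j$ singular values of $U_sV_t$ are at least $e\tau^2$. Projecting onto the corresponding directions and comparing volumes shows that the left side is at least $e^j$. Therefore
$$\#\{j:\sigma_j(U_sV_t)\ge e\tau^2\}\le2C_0d/\tau.\tag{3}$$

Fix $\lambda\ge1$. Let $\Pi_s=\Pi_s(\lambda)$ be the orthogonal projection onto the eigenspaces of $U_s$ with eigenvalues at least $\lambda$. Then $\operatorname{tr}(\Pi_sQ_t)=\|G\|_F^2$, where
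$$G=\Pi_sV_t(I+V_t^2)^{-1/2}=(\Pi_sU_s^{-1})\,(U_sV_t)\,(I+V_t^2)^{-1/2}.$$
The first expression gives $\|G\|\le1$, and the second gives $\sigma_j(G)\le\sigma_j(U_sV_t)/\lambda$. Equation (3) with $\tau=\lambda^{1/3}$ now shows that, for close pairs,
$$\tfrac1d\operatorname{tr}(\Pi_sQ_t)\le2C_0\lambda^{-1/3}+e^2\lambda^{-2/3}\le C\lambda^{-1/3}.\tag{4}$$
For arbitrary pairs, the left side lies in $[0,1]$.

*From close pairs to independent pairs.* Draw $s$ uniformly. Independently for each $i$, let $t_i=s_i$ with probability $\rho$, and otherwise draw $t_i$ uniformly. Define
$$f(\rho)=\tfrac1d\,\mathbf E\operatorname{tr}(\Pi_sQ_t),\qquad\alpha(\lambda)=\tfrac1d\,\mathbf E\operatorname{tr}\Pi_s.$$
The Markov operator of this resampling is $\sum_j\rho^jE_j$, where the $E_j$ are the mutually orthogonal projections of the Efron–Stein decomposition [21]. Thus $f$ is a polynomial. The operator is a contraction on $L^2$ for all complex $|\rho|\le1$, so on that disc
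$$|f(\rho)|\le\tfrac1d\big(\mathbf E\|\Pi_s\|_F^2\cdot\mathbf E\|Q_t\|_F^2\big)^{1/2}\le1.$$

At $\rho=0$ the strings are independent. Equation (2) and the inequality $P_s\succeq\frac12\Pi_s$ give
$$f(0)=\tfrac1d\operatorname{tr}(\mathbf E\Pi_s\cdot\mathbf EP_s)\ge\tfrac1{2d}\operatorname{tr}\big((\mathbf E\Pi_s)^2\big)\ge\tfrac12\alpha(\lambda)^2.$$

For $\rho\in[1-\delta/4,1]$, the Chernoff bound shows that $s,t$ are close except with probability at most $e^{-\delta p/12}$. Put $\Lambda=e^{\delta p/4}$. If $1\le\lambda\le\Lambda$, this probability is at most $\lambda^{-1/3}$. Equation (4) then gives $0\le f\le C\lambda^{-1/3}$ on the interval. By Theorem 2.4, $f(0)\le(C\lambda^{-1/3})^{\delta/(4\pi)}$, and hence
$$\alpha(\lambda)\le C\lambda^{-\delta/80}\qquad(1\le\lambda\le\Lambda).\tag{5}$$

*Covering numbers.* By Equation (5), the event $\|U_s\|\ge\Lambda$ has probability at most $d\alpha(\Lambda)\le Cde^{-\delta^2p/320}$. This accounts for the second term of (1).

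The volume bound gives $N(U_sB,B)\le3^d\prod_j\max\{1,\sigma_j(U_s)\}$. So, when $\|U_s\|<\Lambda$,
$$\log N(K_s,B)\le C_0d+\log N(U_sB,B)\le Cd+\int_1^\Lambda\operatorname{tr}\Pi_s(\lambda)\,\frac{d\lambda}\lambda.$$
By Equation (5), the right side has expectation at most $Cd/\delta$. This proves (1). The hypothesis and Equation (2) are symmetric in the two families, so the same argument applies to the bodies $L_t$. ■

## 5 Compressed Sensing is Optimal

We first prove a lower bound for a problem about strings, and then connect that problem to sparse classification.

**Definition 2 (Gap Arrangement)** *Vectors $u_s,v_t\in\mathbb R^d$, for $s,t\in[q]^p$, form a $\delta$-gap arrangement if*
$$u_s^\top v_t>0\ \text{ when }\operatorname{dist}(s,t)\le\delta p,\qquad u_s^\top v_t<0\ \text{ when }\operatorname{dist}(s,t)\ge(1-\delta)p.$$

**Theorem 5.1** *Let $0<\delta\le1/10$ and $q\ge36/\delta^2$. Every $\delta$-gap arrangement on $[q]^p$ has dimension*
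$$d\ge c\,\delta^3\min\{p\log q,\ e^{c\delta^2p}\}.$$

**Proof:** If $\delta p<4$, the claim follows from $d\ge1$. So assume that $\delta p\ge4$.

*Rescaling.* Form the bipartite graph of the pairs with $u_s^\top v_t>0$, with edge weights $\log(u_s^\top v_t)$. The pairs $(s,s)$ are a perfect matching. Apply Theorem 2.5, and replace $u_s$ by $e^{-a_s}u_s$ and $v_t$ by $e^{-b_t}v_t$. The signs do not change, and we obtain a permutation $\pi$ of $[q]^p$ with
$$u_s^\top v_t\le1\ \text{ for all }s,t,\qquad u_s^\top v_{\pi(s)}=1\ \text{ for all }s.\tag{6}$$

Choose $0<\eta\le1$ such that $\eta\|u_s\|_2\le1$ and $\eta\|v_t\|_2\le1$ for all $s,t$. Let $K_s$ be the convex hull of $\eta B$ and the vectors $\pm u_{s'}$ with $\operatorname{dist}(s,s')\le\delta p/4$. Define $L_t$ in the same way from the vectors $v_{t'}$.

If $\operatorname{dist}(s,t)\le\delta p/2$, then all such $s',t'$ are within distance $\delta p$ of each other, so $0<u_{s'}^\top v_{t'}\le1$. Hence $L_t\subseteq K_s^\circ$, and Lemma 4.1 applies. Replacing $u_s,K_s$ by $Tu_s,TK_s$, and $v_t,L_t$ by $T^{-\top}v_t,T^{-\top}L_t$, preserves all inner products. We may therefore assume that $T=I$.

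*An upper bound on entropy.* Fix a maximal $\frac12$-separated subset of $\mathbb R^d$. Let $[u]$ be its nearest point to $u$, with ties broken by a fixed rule. If $[u]=[u']$, then $\|u-u'\|_2\le1$. By comparing volumes, $[u]$ takes at most $7^d$ values on any translate of $B$.

Let $s$ be uniform, and put $X=[u_s]$ and $Y=[v_{\pi(s)}]$. Split the $p$ positions into at most $9/\delta$ blocks, of sizes $p_j\le\delta p/4$. Write $s^j$ for block $j$ of $s$, and $s^{-j}$ for all the other blocks. The blocks are independent and determine $X$. The chain rule for mutual information therefore gives the standard inequality
$$\operatorname{Ent}(X)=\sum_jI(X;s^j\mid s^1,\dots,s^{j-1})\le\sum_jI(X;s^j\mid s^{-j})=\sum_j\operatorname{Ent}(X\mid s^{-j}).$$

Every string $s'$ that equals $s$ outside block $j$ has $u_{s'}\in K_s$. So, given $s^{-j}$, the variable $X$ takes at most $\min\{7^dN(K_s,B),q^{p_j}\}$ values. Apply Equation (1) with $h=p_j\log q$, and sum over $j$. Since $\pi(s)$ is also uniform, the same argument bounds $\operatorname{Ent}(Y)$. Thus
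$$\operatorname{Ent}(X,Y)\le\frac{Cd}{\delta^2}+Cd\,e^{-c\delta^2p}\,p\log q.\tag{7}$$

*A lower bound on entropy.* Let $R\subseteq[q]^p$ be a level set of $(X,Y)$. For $s,s'\in R$, Equation (6) gives
$$2-u_s^\top v_{\pi(s')}-u_{s'}^\top v_{\pi(s)}=(u_s-u_{s'})^\top(v_{\pi(s)}-v_{\pi(s')})\le1.$$
So at least one of the two cross terms is positive. Consequently, at least half of the ordered pairs $(s,s')\in R^2$ have $u_s^\top v_{\pi(s')}>0$. For each such pair, $s$ and $\pi(s')$ agree in at least $b=\lceil\delta p\rceil$ positions.

The fraction of all strings that agree with a fixed $s$ in at least $b$ positions is at most
$$\binom pbq^{-b}\le\Big(\frac e{\delta q}\Big)^b\le\Big(\frac1{2\sqrt q}\Big)^b\le\frac12q^{-\delta p/2}.$$
It follows that $\frac12|R|^2\le|R|\cdot\frac12q^{p-\delta p/2}$. Every value of $(X,Y)$ therefore has probability at most $q^{-\delta p/2}$, and
$$\operatorname{Ent}(X,Y)\ge\tfrac12\delta p\log q.\tag{8}$$

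Equations (7) and (8) imply that $d\ge c\delta^3p\log q$ or $d\ge c\delta e^{c\delta^2p}$. ■

**Remark 5.2** For fixed $\delta$, both terms in Theorem 5.1 are needed. A random projection of the indicator vectors of the strings, with one extra coordinate for an offset, gives an arrangement of dimension $O(p\log q)$. The polynomial $\frac12-\sum_{|J|=\lfloor\delta p\rfloor+1}\prod_{i\in J}(s_i-t_i)^2$ gives one of dimension at most $3^p$.

A $k$-sparse indicator vector holds only $k$ symbols. To obtain the factor $\gamma^{-2}$, we need strings of length about $k/\gamma^2$. The next lemma samples $k-1$ positions of a long string, and removes the sampling error with Helly's theorem, as in the proof of the centerpoint theorem.

**Lemma 5.3** *Let $\phi:\mathcal X\to\mathbb R^d$ be $\gamma$-universal, and put*
$$\ell=k-1,\qquad\delta=\tfrac1{10}(d+1)^{-3/\ell}.$$
*If $1\le p\le\ell/(17\gamma)^2$ and $pq\le n-1$, then there is a $\delta$-gap arrangement on $[q]^p$ in $\mathbb R^d$.*

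**Proof:** Name $pq+1$ of the standard basis vectors $e_0$ and $e_{i,a}$, for $i\in[p]$ and $a\in[q]$. Let $r=\min\{\ell,p\}$. For strings $s,t$ and sets $J\subseteq[p]$ of size $r$, define
$$x_{s,J}=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt r}\sum_{i\in J}e_{i,s_i}\Big),\qquad w_t=\frac1{2\sqrt p}\Big(\sum_{i=1}^pe_{i,t_i}-\frac{\sqrt r}2e_0\Big).$$
Then $x_{s,J}\in\mathcal X$ and $\|w_t\|_2\le1$. If $s$ and $t$ agree on a fraction $\theta$ of $J$, then
$$w_t^\top x_{s,J}=\frac1{2\sqrt2}\sqrt{\frac rp}\Big(\theta-\frac12\Big).$$
We have $\sqrt{r/p}\ge17\gamma$ and $17>12\sqrt2$. So this inner product is at least $\gamma$ when $\theta\ge2/3$, and at most $-\gamma$ when $\theta\le1/3$. By universality, for each $t$ there is a vector $v_t$ such that $v_t^\top\phi(x_{s,J})$ is positive in the first case and negative in the second, for all $s$ and $J$.

If $r=p$, take $u_s=\phi(x_{s,[p]})$.

Otherwise $r=\ell$. Fix $s$. Each $t$ at distance at most $\delta p$ or at least $(1-\delta)p$ from $s$ requires $u_s$ to lie in an open halfspace. The point $\phi(x_{s,J})$ lies in this halfspace unless more than a third of $J$ falls in a certain set of at most $\delta p$ positions. For uniformly random $J$, that event has probability at most
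$$2^\ell\delta^{\ell/3}=\frac{(4/5)^{\ell/3}}{d+1}<\frac1{d+1}.$$
Hence any $d+1$ of these finitely many halfspaces have a common point. By Helly's theorem they all do, and we take that point as $u_s$. ■

We can now finish the lower bound.

**Proof of the lower bound in Theorem 3.1:** Let $d=D(n,k,\gamma)\ge1$, and take $\ell,\delta$ as in Lemma 5.3. Put
$$p_0=\lfloor\ell/(17\gamma)^2\rfloor,\qquad q_0=\lceil36/\delta^2\rceil.$$
Then $p_0\ge1$ and $ck/\gamma^2\le p_0\le k/\gamma^2$. We claim that
$$d\ge c\delta^7m_*\qquad\text{or}\qquad d\ge c\gamma^{-ck}.\tag{9}$$

Suppose first that $n-1<p_0q_0$. If $n\le q_0$, then $\delta^7m_*\le37$, and the first alternative holds. Otherwise, apply Lemma 5.3 and Theorem 5.1 with $q=q_0$ and $p=\lfloor(n-1)/q_0\rfloor\ge c\delta^2n$. Both terms of the minimum are at least $c\delta^2p$. Hence $d\ge c\delta^7n\ge c\delta^7m_*$.

Now suppose that $n-1\ge p_0q_0$. Take $p=p_0$ and $q=\lfloor(n-1)/p_0\rfloor$. Then $q\ge\max\{q_0,n\gamma^2/(4k)\}$, so $p\log q\ge cm_*$. Lemma 5.3 and Theorem 5.1 give either $d\ge c\delta^3m_*$, which suffices, or
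$$d\ge c\delta^3\exp(c\delta^2k/\gamma^2).\tag{10}$$
If $(d+1)^{6/\ell}\ge1/\gamma$, then $d+1\ge\gamma^{-k/12}$. If not, then $\delta^2\ge\gamma/100$. Since $\delta^{-3}\le1000(d+1)^9$, Equation (10) then gives
$$(d+1)^{10}\ge ce^{ck/\gamma}\ge c\gamma^{-ck}.$$
In both cases the second alternative holds, which proves (9).

Finally, the first alternative in (9) implies $(d+1)^{1+21/\ell}\ge cm_*$. Since $m_*\ge1$ and $\ell\ge k/2$, this gives $d\ge c\,m_*^{1-42/k}$. ■

## 6 Nonlinear Measurements and Very High Dimensions

It remains to construct a universal map whose dimension does not depend on $n$. After rounding, a classifier may have about $k/\gamma^2$ nonzero entries, so a direct reduction to [14] would involve Hamming distances of that order. We keep the exponent proportional to $k$ by encoding the inner product as an order of vanishing.

**Theorem 6.1** *For every $n$, $D(n,k,\gamma)\le\gamma^{-16k}$.*

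**Proof:** Let $b=\lceil4/\gamma\rceil$. Given $x\in\mathcal X$, split each nonzero coordinate $x_i$ into $\lceil\sqrt k|x_i|\rceil$ equal pieces. There are at most $k+\sqrt k\|x\|_1\le2k$ pieces. After padding with zero pieces, we have
$$x=\sum_{r=1}^{2k}\xi_re_{i_r},\qquad|\xi_r|\le1/\sqrt k.$$
Let $a_r$ be $b\sqrt k\,\xi_r$ rounded toward zero, so that $|a_r|\le b$. Given $w$ with $\|w\|_2\le1$, let $W_j$ be $b\sqrt k\,w_j$ rounded toward zero. These are integers, so $\sum_j|W_j|\le\sum_jW_j^2\le b^2k$.

The nonzero pieces satisfy
$$\sum_{r:\,\xi_r\ne0}|w_{i_r}|\le\sum_{i:\,x_i\ne0}|w_i|\big(1+\sqrt k|x_i|\big)\le2\sqrt k.$$
Therefore the integer $Z=\sum_ra_rW_{i_r}$ obeys
$$|b^2k\,w^\top x-Z|\le b\sqrt k\cdot2\sqrt k+\sum_r|a_r|\le3bk<b^2k\gamma.$$
Whenever $|w^\top x|\ge\gamma$, it follows that $Z$ is nonzero and has the sign of $w^\top x$.

For $\eta>0$, integers $|a|\le b$ and $i\in[n]$, define
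$$F_\pm(a,i)=\prod_{j=1}^n\big((i-j)^2+\eta\big)^{\max\{0,\pm aW_j\}}.$$
As $\eta\to0$, the product $\prod_rF_\pm(a_r,i_r)$ is asymptotic to a positive multiple of $\eta^{Z_\pm}$, where $Z_\pm=\sum_r\max\{0,\pm a_rW_{i_r}\}$. We have $Z=Z_+-Z_-$, and there are finitely many lists $(a_r,i_r)_{r\le2k}$. So one sufficiently small $\eta$ ensures that
$$\prod_rF_-(a_r,i_r)-\prod_rF_+(a_r,i_r)\tag{11}$$
has the sign of $Z$ whenever $Z\ne0$.

We now write (11) as a linear classifier. For each $a$, the function $F_\pm(a,\cdot)$ is a polynomial of degree at most $2b^3k$. Hence $F_\pm(a,i)=f_\pm^\top g(a,i)$ for some vectors $f_\pm$, where
$$g(a,i)=e_a\otimes(1,i,\dots,i^{2b^3k})\in\mathbb R^M,\qquad M=(2b+1)(2b^3k+1)\le9b^4k.$$
Let $\phi(x)$ be the coefficient vector of the homogeneous polynomial
$$f\longmapsto\prod_{r=1}^{2k}f^\top g(a_r,i_r).$$
It depends only on $x$. Expression (11) is the value of this polynomial at $f_-$ minus its value at $f_+$, which is a linear function of $\phi(x)$. Thus $\phi$ is $\gamma$-universal. Since $b\le5/\gamma$ and $\gamma\le1/20$, its dimension is
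$$\binom{M+2k-1}{2k}\le(15b^4)^{2k}\le\gamma^{-16k}.\qquad■$$

This completes the proof of Theorem 3.1. The map relies on extremely small margins in the measurement domain, and we do not propose it for practical use.

## 7 Conclusion

We showed that compressed sensing is, up to a constant factor, the best way to reduce the dimension of sparse data while keeping all large-margin tasks linearly separable, provided that $k\ge C\log m_*$. Arbitrary feature maps eventually remove the dependence on $n$, but only at dimension $\gamma^{-\Theta(k)}$.

Two questions remain. When $k$ is smaller than $\log m_*$, our lower bound loses the factor $m_*^{42/k}$, and we do not know whether any loss is necessary before the dimension saturates. Also, our results concern exact separation and, through Lemma 2.1, the hinge loss. They do not determine the dimension needed when a small positive zero-one error is allowed.

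## References

[1] E. Candès and T. Tao. Near-optimal signal recovery from random projections: Universal encoding strategies? *IEEE Trans. Inform. Theory*, 52, 2006.

[2] D. Donoho. Compressed sensing. *IEEE Trans. Inform. Theory*, 52, 2006.

[3] R. Calderbank, S. Jafarpour, and R. Schapire. Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.

[4] R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63, 2006.

[5] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[6] A. Garnaev and E. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.*, 30, 1984.

[7] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

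[8] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[9] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[10] R. Paturi and J. Simon. Probabilistic communication complexity. *J. Comput. System Sci.*, 33, 1986.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[12] H. Hatami, K. Hosseini, and X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*, 2023.

[13] F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

[14] M. Göös, N. Harms, V. Imbach, and D. Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.

[15] G. Pisier. A new approach to several results of V. Milman. *J. Reine Angew. Math.*, 393, 1989.

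[16] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 79, 1999.

[17] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[18] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

[19] J. Garnett and D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapter 17. Springer, 2003.

[21] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 8. Cambridge University Press, 2014.
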